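\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bbeta}{{\boldsymbol \beta}}
\newcommand{\bgamma}{{\boldsymbol \gamma}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{The Sparsest Network for Unrelated Tasks:\\ Size, Entanglement and the Limits of Structure Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse deep learning takes the smallest network that approximates a regression function as the true model, and reads its connections as a description of that function. We test this reading on $s$ regression tasks with separate inputs, separate outputs and independent Brownian regression functions. When the tasks are numerous and the depth is a large constant, we show that the sparsest ReLU network with error $\varpi$ has $2s/(\pi^2\varpi^2\log s)$ connections, up to a factor arbitrarily close to one. Separate networks for the tasks need arbitrarily many times more. The sharp constant has two consequences. First, the sparsest network has no modules: however its units are divided into groups of size at most $s^{0.99}$, almost all connections run between groups. Second, no estimator of comparable size finds more than an arbitrarily small fraction of its connections, even after the best relabeling of hidden units, and even when the functions can be estimated with error much smaller than $\varpi$. A sufficiently sparse mixture Gaussian prior gives a posterior that predicts well but produces equally entangled networks, which are almost disjoint on independent datasets. For an additive model with a single response, the results on the sparsest network hold among networks with moderate gradients or moderate interaction order.
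\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are pruned for two reasons. A sparse network is cheaper to store and to evaluate, and it is expected to be easier to understand. The second reason rests on the belief that a network which must pay for every connection will arrange itself according to the structure of its task. Many experiments support this belief \citep{clune2013,liu2023,gao2025,shi2026}, although some qualify it \citep{zhang2026}.

\citet{sun2022} gave the belief a statistical form. They defined the \emph{true DNN} as the network with the fewest connections among those within a given distance of the regression function. They then showed that marginal posterior inclusion probabilities select its connections consistently, provided that an identifiability condition holds. This condition, their B.1, asks that posterior networks which predict almost as the true DNN does also have its connections, up to the symmetries of the network. It has been adopted in later work, see e.g.\ \citet{zhu2026}. Exact identifiability is known for irreducible $\tanh$ networks \citep{fefferman1994,vlacic2021}, but those theorems do not address a minimal approximant whose size grows with the sample.

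Two questions are therefore left open: (i) does the true DNN share the structure of the function that it approximates? and (ii) can its connections be learned from data? The difficulty is that little is known about the minimizer. Approximation theory determines its size up to logarithmic or constant factors, see e.g.\ \citet{yarotsky2017}, \citet{bolcskei2019}, \citet{schmidt2020} and \citet{ou2024}. A bound that is loose by a constant factor leaves most of the connections unexplained.

This paper answers both questions in the negative, for a problem whose structure is as plain as possible. There are $s$ regression tasks. Each has its own input, its own output and its own independently drawn regression function, so the natural model consists of $s$ separate networks. We determine the size of the true DNN with its leading constant, allowing arbitrary real weights and arbitrary widths. To our knowledge, no such constant was known for ReLU approximation of a nonparametric family. The constant shows that nearly all the information about the regression functions is stored in the choice of the connections, and nearly none in their weights. From this we deduce that the true DNN cannot be divided into modules, and that its connections cannot be estimated by any method. We prove corresponding statements for the posterior under the prior of \citet{sun2022}. Their theory is formulated for a single response. In that setting we obtain the results on the true DNN under an additional restriction on the networks.

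The proofs draw on several earlier ideas. That the wiring of a circuit can be used as an optimal code goes back to \citet{shannon1949} and \citet{lupanov1958}, and \citet{pippenger1977} related it to rate distortion theory. Boolean circuits can also economize across disjoint sets of variables \citep{uhlig1974,paul1976}, by evaluating copies of one function; our functions are independent. \citet{yarotsky2017} gained a logarithmic factor for one Lipschitz function by wiring subintervals to a cache of shapes. We share such caches between tasks and place them in series, accepting rare collisions as in the superposition picture of \citet{elhage2022}. \citet{kumar2024} showed that information held in a pruning mask acts like additional parameters in robust interpolation. Our lower bound uses the counting of activation patterns in \citet{bartlett2019} and the tilted information of lossy source coding \citep{kostina2012}. The impossibility of structure selection rests on the principle that noisy copies of a source have no common part \citep{gacs1973}, in the hypercontractive form used by \citet{bogdanov2011}.

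Section 2 states the results. Section 3 constructs an asymptotically sparsest network. Section 4 discusses the scope of the results. All proofs are in the supplementary material.

\section{Sparsest DNNs: Theory}

\subsection{Unrelated Tasks and Their True DNN}

Let $D_n=(\bx^{(i)},\by^{(i)})_{i\le n}$ be $n$ independent observations from
\begin{equation}\label{model}
y_j=g_j(x_j)+\xi_j,\qquad j=1,\ldots,s,
\end{equation}
where the $\xi_j$ are independent $N(0,1)$ errors. We approximate $g=(g_1,\ldots,g_s)$ by a layered network $f=\mu(\bbeta,\cdot)$ with $s$ inputs, $H-1$ hidden layers and $s$ linear outputs. As in \citet{sun2022}, every nonzero weight or bias is called a \emph{connection}, and the set $\bgamma$ of connections is the \emph{structure} of the network. The \emph{units} of $\bgamma$ are the inputs, the outputs and the hidden units touched by a connection. Put
\[
\|f-g\|^2=\frac1s\sum_{j=1}^sE_{\bx}\{f_j(\bx)-g_j(x_j)\}^2,
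\]
and let $\|f-g\|_n$ be the same norm under the empirical distribution of the inputs. For a tolerance $\varpi$, the true DNN is
\begin{equation}\label{true}
(\bbeta^*,\bgamma^*)\in\operatorname*{arg\,min}\{|\bgamma|:\ \|\mu(\bbeta,\cdot)-g\|\le\varpi\}.
\end{equation}
Ties are broken by any fixed measurable rule. There is no restriction on the widths or on the weights. Write
\[
N=\varpi^{-2},\qquad R=\frac{2N}{\pi^2},\qquad r_0=\frac{sR}{\log s}=\frac{2s}{\pi^2\varpi^2\log s},
\]
with natural logarithms. We make the following assumptions.
\begin{enumerate}
\item[A.1] The input $\bx$ is uniform on $[0,1]^s$, and $g_j=B_j-\int_0^1B_j$ for independent standard Brownian motions $B_j$.
\item[A.2] The activation is the ReLU, and the depth $H$ is fixed.
\item[A.3] $(\log s)^{1/\delta}\le N\le s^{\delta}$ for a fixed $\delta>0$.
\end{enumerate}
Assumption A.3 lets the number of tasks range from a polynomial $N^{1/\delta}$ to an exponential $\exp(N^\delta)$.

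All theorems use the same order of quantifiers. \emph{For every $\eta\in(0,1/2)$ there is $H_0(\eta)$ such that, for every $H\ge H_0(\eta)$ and every sufficiently small $\delta$, the conclusion holds with probability tending to one as $s\to\infty$.} Probability refers to $g$, to the data, and to any randomization. Cited facts are collected in Section S5.

\subsection{Size of the True DNN}

\begin{theorem}\label{size}
Suppose A.1--A.3 hold.
\begin{itemize}
\item[(i)] $(1-\eta)r_0\le|\bgamma^*|\le(1+\eta)r_0$.
\item[(ii)] There is an absolute constant $c>0$ such that error $\varpi$ cannot be attained with at most $csN/(H\log N)$ connections by a disjoint union of $s$ networks, one for each task. Nor can it be attained by any given structure of that size chosen independently of $g$.
\end{itemize}
\end{theorem}

\begin{remark}
To first order, $R$ is the number of nats needed to describe one Brownian path with error $\varpi$. Choosing one of about $s$ endpoints for a connection conveys $\log s$ nats. Part (i) says that the true DNN uses this capacity in full, and that its real weights add nothing to first order. The upper bound is attained with weights at most $N^4$ and widths at most $sN$. Hence all our results remain valid if \eqref{true} is subject to bounds at least this large.
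\end{remark}

\begin{remark}
Part (ii) resembles Stein's paradox: unrelated problems are solved more economically together than apart. The gain is at least of order $\log s/(H\log N)$, which can be a power of $N$. Moreover, knowing that the tasks are unrelated does not allow one to design a competitive architecture in advance.
\end{remark}

\subsection{Absence of Modules}

Consider a partition of the units of a structure into sets, called \emph{modules}. A weight is \emph{internal} if its two ends lie in the same module, and \emph{crossing} otherwise. All biases count as internal. The natural network for \eqref{model} has a partition into modules of $O(N)$ units for which every connection is internal.

\begin{theorem}\label{modules}
Suppose A.1--A.3 hold. For every partition of the units of $\bgamma^*$ into modules of at most $s^{1-\eta}$ units, at most $\eta|\bgamma^*|$ connections are internal.
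\end{theorem}

The partition may be chosen after seeing the network, and a module may be large enough to hold polynomially many tasks. Thus the theorem limits every clustering procedure that could be applied to the graph.

\subsection{Impossibility of Structure Selection}

The \emph{overlap} $\ov(\bgamma,\bgamma')$ is the largest number of connections that two structures have in common after the hidden units are permuted within layers. Rescalings of the weights do not affect it. An \emph{estimator} $\hat\bgamma$ is any structure computed from $D_n$, possibly with randomization. It may use the law of $g$, the tolerance, the rule for breaking ties, and unlimited computation.

\begin{theorem}\label{select}
Suppose A.1--A.3 hold and $n\le\delta N^2\log s$. Every estimator with $|\hat\bgamma|\le r_0/\delta$ satisfies
\[
\ov(\hat\bgamma,\bgamma^*)\le\eta|\bgamma^*|.
\]
\end{theorem}

In the terminology of \citet{sun2022}, the negative selection rate is at least $1-\eta$. So is the false selection rate whenever $|\hat\bgamma|\ge|\bgamma^*|$. Some bound on $|\hat\bgamma|$ is needed, since a fully connected network contains every structure.

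\begin{remark}
This failure is not caused by a few borderline connections or by a weak signal. A regressogram estimates $g$ with squared error $O(n^{-1/2})$, so the statistically natural tolerance has $n\asymp N^2$. The theorem also covers $n/N^2\to\infty$. In that case $g$ is estimated with error $o(\varpi)$, and almost all connections of its true DNN are still missed.
\end{remark}

\subsection{Bayesian Sparse DNNs with Mixture Gaussian Prior}

Fix $A\ge2$ and $\tau>0$, and set $\varpi^2=(2/\pi)\sqrt{\tau/n}$. Take hidden layers of widths between $sN$ and $s^A$, with $K$ weights and biases in total. Under the prior $\Pi$, these are independent and satisfy
\begin{equation}\label{prior}
\gamma_i\sim\mathrm{Bernoulli}(\lambda),\qquad
\beta_i\mid\gamma_i\sim\gamma_iN(0,\sigma_1^2)+(1-\gamma_i)N(0,\sigma_0^2),
\end{equation}
where $\lambda=s^{-\tau}/K$, $s\le\sigma_1\le s^A$ and $\sigma_0\le s^{-(2A+2)H-2}$. This is the prior of \citet{sun2022}, with hyperparameters expressed as powers of $s$. The structure of a draw is $\bgamma=\{i:\gamma_i=1\}$. In the next theorem, how small $\delta$ must be may also depend on $A$ and $\tau$.

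\begin{theorem}\label{post}
Suppose A.1--A.3 hold, and let $(\bbeta,\bgamma)$ be drawn from the posterior.
\begin{itemize}
\item[(i)] For every $\tau>0$, there are constants $C,c>0$, depending only on $A,H,\tau$, such that
\[
\|\mu(\bbeta,\cdot)-g\|_n^2\le C\varpi^2,\qquad|\bgamma|\le Cr_0,\qquad\ov(\bgamma,\bgamma^*)\le\eta|\bgamma^*|.
\]
Every partition into modules of at most $s^c$ units has at least $c|\bgamma|$ crossing connections.
\item[(ii)] If $\tau\ge\tau_0(\eta,A,H)$, then $\|\mu(\bbeta,\cdot)-g\|_n^2/\varpi^2$ and $|\bgamma|/r_0$ lie in $[1-\eta,1+\eta]$, and Theorem \ref{modules} holds with $\bgamma$ in place of $\bgamma^*$. If $\bgamma'$ is drawn from the posterior of an independent dataset with the same $g$, then $\ov(\bgamma,\bgamma')\le\eta|\bgamma|$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $q_i$ be the marginal posterior inclusion probabilities, computed under any rule for ordering the hidden units. By part (i), their average over the connections of the true DNN is at most $\eta+o_P(1)$. Structure selection consistency would require all of them to tend to one. Hence the identifiability condition B.1 of \citet{sun2022} fails in model \eqref{model}, on every neighborhood of the truth whose posterior probability tends to one.
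\end{remark}

\subsection{A Single Response}

Now consider the additive model
\begin{equation}\label{single}
y=\mu^*(\bx)+\xi,\qquad\mu^*(\bx)=s^{-1/2}\sum_{j=1}^sg_j(x_j).
\end{equation}
Define the true DNN by \eqref{true}, with one output and the $L^2$ distance to $\mu^*$. Call a network $f$ \emph{tame} if it satisfies at least one of the following conditions.
\begin{enumerate}
\item[T.1] $E_{\bx}|\nabla f(\bx)|^2\le s^{\sqrt\delta}$.
\item[T.2] Every hidden unit with more than $s^{\sqrt\delta}$ inputs among its ancestors has a preactivation that does not change sign on $[0,1]^s$.
\end{enumerate}
Condition T.1 allows any wiring. Condition T.2 allows any steepness, and it is satisfied by the natural additive network.

\begin{theorem}\label{scalar}
Suppose A.1--A.3 hold in model \eqref{single}. If the minimum in \eqref{true} is taken over tame networks, then Theorems \ref{size}(i), \ref{modules} and \ref{select} hold, the last for $n\le\delta sN^2\log s$. If it is taken over all networks, then $|\bgamma^*|\le(1+\eta)r_0$, and either the same conclusions hold or the true DNN violates both T.1 and T.2.
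\end{theorem}

For $N=s^\delta$ and $n\asymp sN^2$ we have $r_0\log n=O(n^{1-\delta/(1+2\delta)})$. This example therefore lies within the sparsity regime of \citet{sun2022}.

\section{Sparsest DNNs: Construction}\label{constr}

The construction cuts each $g_j$ into short pieces, each worth slightly less than $\log s$ nats. There are then far fewer possible shapes than tasks, so the same shapes recur in many tasks by chance. A piece is rarely needed, since $x_j$ rarely falls in it. Several pieces of the same shape can therefore use one decoder, and the single connection leading to that decoder records the shape. Sending the answer back costs further connections, which carry no information. To make this cost negligible, each query passes through $t$ decoders before it returns.

Fix $\epsilon\in(0,1/3]$ and $H\ge7$, and set
\[
t=\Big\lfloor\frac{H-4}3\Big\rfloor,\quad M=\Big\lceil\frac{(1+3\epsilon)R}{t\log s}\Big\rceil,\quad m=tM,\quad P=\lceil\log^2s\rceil,\quad k=P^2.
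\]
A \emph{block} is a pair $q=(j,c)$ with $0\le c<M$. It is \emph{active} if $x_j\in[c/M,(c+1)/M)$. This interval is divided into $t$ \emph{cells} of length $1/m$. Lemma \ref{code} supplies an alphabet $\mathcal A$ of at most $s^{1-\epsilon+o(1)}$ step functions on $[0,1)$, each with $P$ equal steps and bounded by $2\log s$. On cell $i$ of block $q=(j,c)$, we approximate $g_j$ by
\begin{equation}\label{gtilde}
\tilde g_j(x)=g_j(c/M)+m^{-1/2}\psi_{q,i}(mx-tc-i+1),\qquad\psi_{q,i}\in\mathcal A.
\end{equation}

Call $x\in[0,1]$ \emph{regular} if its distance from $(mP)^{-1}\mathbb Z$ exceeds $N^{-3}$. We use three kinds of nonnegative, continuous, piecewise linear functions. Each is interpolated linearly where it is not specified.
\begin{itemize}
\item The gate $\iota_c$ vanishes outside $(c/M,(c+1)/M)$ and equals $1$ at the regular points inside.
\item The query $u_c$ vanishes outside the same interval and equals $3+t(Mx-c)$ at the regular points inside.
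\item The decoder $\Psi_{i,\psi}$ is the identity on $[0,\infty)\setminus(2+i,3+i)$. At points $z\in(2+i,3+i)$ farther than $mN^{-3}$ from $P^{-1}\mathbb Z$, it equals $1+\psi(z-2-i)/(2\log s)$.
\end{itemize}
Thus a signal above $3$ represents a position, and a signal in $[0,2]$ represents an answer. The $i$th decoder turns positions in cell $i$ into answers and passes all other signals unchanged.

\begin{algorithm}[htb]
\caption{A sparse DNN with shared decoders}\label{alg}
\begin{algorithmic}
\STATE (i) {\it Quantization}: Choose the shapes $\psi_{q,i}$ as in Lemma \ref{code}.
\STATE (ii) {\it Queries}: For each block $q=(j,c)$, set $z_0(q)=u_c(x_j)$ and $S_0(q)=\{q\}$.
\FOR{$i=1,\ldots,t$}
\STATE (iii) {\it Grouping}: Say that distinct blocks $q,q'$ conflict if $S_{i-1}(q)$ and $S_{i-1}(q')$ contain blocks of a common task. Color the conflict graph greedily. Divide the blocks with a given color and a given shape $\psi_{q,i}$ into groups of size $k$, with at most one smaller group.
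\STATE (iv) {\it Decoding}: For each group $G$, with shape $\psi$, build one decoder. For all $q\in G$, set
\[
z_i(q)=\Psi_{i,\psi}\Big(\sum_{q'\in G}z_{i-1}(q')\Big),\qquad S_i(q)=\bigcup_{q'\in G}S_{i-1}(q').
\]
\ENDFOR
\STATE (v) {\it Return}: Set $v(j,c)=\big(\min\{z_t(j,c),2\}+2\iota_c(x_j)-2\big)_+$, and output
\[
f_j(\bx)=\sum_{c}\Big[g_j(c/M)\,\iota_c(x_j)+\frac{2\log s}{\sqrt m}\{v(j,c)-\iota_c(x_j)\}\Big].
\]
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{upper}
Suppose A.1--A.3 hold with $\delta$ small enough in terms of $H$. With probability tending to one, Algorithm \ref{alg} gives a network of depth $H$ with $\|f-g\|\le\varpi$ and at most $(1+3\epsilon)(1+C/t)r_0$ connections, where $C$ is an absolute constant. Its parameters are bounded by $N^4$, and its outputs by $2\log s$.
\end{lemma}

\section{Discussion}

Counting connections charges for their number and leaves their placement free. When there are many places for a connection to go, the minimizer uses the placement to store the fine detail of the regression function. Its graph then says little about which variables act together, and no noisy observation of the function determines it. A sufficiently sparse prior inherits this behavior while estimating the function well. Claims that a selected structure is interpretable therefore need support from something besides sparsity and predictive accuracy.

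The results have several limits. They are asymptotic and require $\log s$ to be large compared with $H\log N$, so they do not conflict with the successful recovery of small networks. They concern the minimizer and the posterior, and say nothing about the networks that gradient descent finds. The constant $2/\pi^2$ is particular to Brownian components, and we have not treated other laws. Finally, in the single response model we have not excluded that a network which is not tame does better than $r_0$. Doing so would remove the alternative from Theorem \ref{scalar}.

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Section S1 analyzes the construction. Section S2 proves the lower bounds, Section S3 treats structure selection, and Section S4 treats the posterior. Section S5 states the published results that we use. We write w.h.p.\ for ``with probability tending to one'', and all inequalities are for large $s$. For small $\delta$, A.3 gives $s\log s=o(sR)$ and $s=o(r_0)$. If $N$ is multiplied by a constant, A.3 continues to hold with $2\delta$ in place of $\delta$. The lemmas can therefore be applied at any fixed multiple of the tolerance.

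\section{Proofs on the Construction}

\begin{lemma}\label{code}
There is an alphabet $\mathcal A$ as described in Section \ref{constr} such that, w.h.p., $\max_j\|g_j\|_\infty\le\log s$ and the shapes in \eqref{gtilde} can be chosen with
\[
\|\tilde g-g\|^2\le(1+o(1))\,\varpi^2/(1+\epsilon).
\]
\end{lemma}

\begin{proof}
Rescale cell $i$ of block $(j,c)$ to $[0,1)$. There, $\sqrt m\{g_j-g_j(c/M)\}=b_0+B$, where $b_0\sim N(0,i-1)$ and $B$ is a standard Brownian motion. The $sm\le s^2$ processes $B$ are independent. By Gaussian tail bounds, w.h.p.\ all the quantities $|b_0|$, $\|B\|_\infty$ and $\|g_j\|_\infty$ are at most $\log s$.

Take the codebook of Fact F.1 with $\lfloor s^{1-\epsilon}\rfloor$ elements, add the zero function, and let $\chi$ be the codeword nearest to $B$. Since $\|B-\chi\|_2\le\|B\|_2$, Chebyshev's inequality shows that the average of $\|B-\chi\|_2^2$ over cells is w.h.p.\ at most
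\[
\frac{2+o(1)}{\pi^2(1-\epsilon)\log s}.
\]
Let $B'$ be the projection of $B$ on functions with $P$ equal steps. Let $\chi'$ be the projection of $\chi$, truncated at $\pm\log s$. Then
\[
\|B-\chi'\|_2^2=\|B-B'\|_2^2+\|B'-\chi'\|_2^2\le\|B-B'\|_2^2+\|B-\chi\|_2^2,
\]
and $E\|B-B'\|_2^2=1/(6P)=o(1/\log s)$. Round $b_0$ toward zero to a multiple $b_0'$ of $1/\log s$, and use the shape $b_0'+\chi'$. Rounding adds at most $1/\log s$ to the root mean squared error, which is negligible. There are $O(s^{1-\epsilon}\log^2s)$ possible shapes. Dividing the squared error by $m$, and using $(1+3\epsilon)(1-\epsilon)\ge1+\epsilon$, gives the bound.
\end{proof}

\subsection{Proof of Lemma \ref{upper}}

\begin{proof}
{\it The groups.} Induction on $i$ gives the following properties.
\begin{itemize}
\item The set $S_i(q)$ contains $q$ and consists of at most $k^i$ blocks, all from different tasks. The union defining it is disjoint.
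\item A given block lies in $S_i(q)$ for at most $k^i$ blocks $q$.
\item The signal $z_i(q)$ depends only on the queries of $S_i(q)$, and vanishes if none of these blocks is active.
\end{itemize}
The first holds because members of a group do not conflict, the second because groups have size at most $k$, and the third because $\Psi_{i,\psi}(0)=0$. Each conflict graph therefore has degree at most $Mk^{2t}$. The number of groups in a stage is at most
\[
sM/k+|\mathcal A|(Mk^{2t}+1)=o(sM/P).
\]

{\it Size and depth.} A nonnegative piecewise linear function of one nonnegative unit, with $p$ knots, can be computed two layers later with $O(p+1)$ connections. The queries occupy layers 1 and 2. Stage $i$ forms its sums in layer $3i$ and its outputs in layer $3i+2$. The minimum with $2$ is absorbed into the last decoder. A copy of $x_j$ is carried forward so that the gates are available in layer $3t+2$. Layer $3t+3$ holds the units $v(j,c)$ and copies of the gates, and layer $3t+4$ is the output. If $H>3t+4$, we delay the inputs by one or two layers.

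Each block uses one connection in each stage, and $O(1)$ others. Each decoder uses $O(P)$ connections, and the copies of the inputs use $O(sH)$. The total is at most $sM(t+C)$, which gives the stated size after enlarging $C$. All slopes are $O(tN^3)$, so the parameters are at most $N^4$. Since $0\le v(j,c)\le2\iota_c(x_j)$, we have $|f_j|\le2\log s$.

{\it Error.} Let $x_j$ be regular and lie in cell $i$ of block $q$. Suppose that no other block of $S_t(q)$ is active. Then, at every stage, $q$ supplies the only possibly nonzero term of its group's sum. Its signal passes unchanged through the stages before $i$, becomes an answer in $[0,2]$ at stage $i$, and is unchanged afterwards. Hence $f_j(\bx)=\tilde g_j(x_j)$.

The other blocks of $S_t(q)$ belong to other tasks. Given $x_j$, one of them is active with probability at most $k^t/M$, and then $|f_j-\tilde g_j|\le4m^{-1/2}\log s$. The point $x_j$ is irregular with probability at most $2mPN^{-3}$, and then $|f_j-\tilde g_j|\le4\log s$. Since $m\asymp N/\log s$,
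\begin{equation}\label{collision}
E_{\bx}(f_j-\tilde g_j)^2\le16\log^2s\Big(\frac{k^t}{mM}+\frac{2mP}{N^3}\Big)\le\frac{(\log s)^{Ct}}{N^2}.
\end{equation}
This is $o(\varpi^2)$ if $\delta<1/(Ct)$. Lemma \ref{code} completes the proof.
\end{proof}

\subsection{The Construction for a Single Response}\label{singleupper}

Replace the $s$ outputs by the single output $s^{-1/2}\sum_jf_j$, and add a bias that centers the error. Every hidden unit has at most $k^t$ inputs among its ancestors, so T.2 holds. By independence,
\[
\Var\Big\{s^{-1/2}\sum_j(\tilde g_j-g_j)(x_j)\Big\}\le\|\tilde g-g\|^2.
\]
It remains to bound the variance of $\Delta=\sum_j(f_j-\tilde g_j)$. Resample $x_j$. The change in the $j$th term has second moment at most four times \eqref{collision}. At most two queries change, and they reach at most $2k^t$ return units of other tasks. Each such unit changes $\Delta$ by at most $4m^{-1/2}\log s$. It does so only if its own block is active, which has probability $1/M$ given both values of $x_j$. The total change from these units thus has second moment at most $64k^{2t}\log^2s/(mM)$. The Efron--Stein inequality gives $\Var(s^{-1/2}\Delta)\le(\log s)^{Ct}/N^2=o(\varpi^2)$. Hence the error and size bounds of Lemma \ref{upper} hold in model \eqref{single}, with a tame network.

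\section{Proofs on Size and Modularity}

We treat three notions of approximation together. We say that $\bgamma$ \emph{fits} $g$ if some network $f$ with structure $\bgamma$ satisfies, respectively:
\begin{itemize}
\item[(P)] $\|f-g\|\le\varpi$;
\item[(E)] $\|f-g\|_n\le\varpi$, for a fixed good design of size $n\asymp N^2$, as defined below;
\item[(S)] $f$ is tame, has one output, and $\|f-\mu^*\|_{L^2}\le\varpi$.
\end{itemize}
Put $\Gamma=N$ in cases (P) and (E), and $\Gamma=s^{\sqrt\delta}$ in case (S). Thus $N\le\Gamma\le s^{\sqrt\delta}$.

Let $e_l(x)=\sqrt2\cos(\pi lx)$ for $l\ge1$. Integration by parts shows that
\[
g_j=\sum_{l\ge1}a_{jl}e_l,\qquad a_{jl}=\frac{\zeta_{jl}}{\pi l},
\]
with independent standard normal $\zeta_{jl}$. For a small constant $b>0$, let $I=\{l:bR<l\le R/b\}$ and $a=(a_{jl})_{j\le s,\,l\in I}$. Let $\mathcal R$ be the $\sigma$-field generated by the coefficients with $l\notin I$. We write $|\cdot|$ for the Euclidean norm of such arrays.

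Put $\Phi_j=(e_l(x_j^{(i)}))_{i\le n,\,l\in I}$. A design is \emph{good} if $\Phi_j^T\Phi_j/n$ has least eigenvalue at least $1-N^{-1/4}$ for every $j$. When $n\asymp N^2$, Fact F.3 shows that a random design fails to be good with probability at most $s|I|\exp(-c\sqrt N)$, which tends to zero.

\subsection{The Information Carried by the Weights}

The general VC bound allows each weight $H\log|\bgamma|$ nats, which is too much for our purpose. The next lemma replaces $\log|\bgamma|$ by $\log\Gamma$. The reason is that one evaluation of the network is informative about all $s$ tasks, so the number of evaluations needed is only a power of $\Gamma$.

\begin{lemma}\label{cover}
For every structure $\bgamma$ there is an $\mathcal R$-measurable finite set $V_{\bgamma}$ with
\[
\log\#V_{\bgamma}\le CH|\bgamma|\log\Gamma+s,
\]
where $C$ is absolute, that has the following property. If $\max_j\|g_j\|_\infty\le\log s$ and $\bgamma$ fits $g$, then $|a-v|^2\le(1+o(1))s\varpi^2$ for some $v\in V_{\bgamma}$. The $o(1)$ is uniform.
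\end{lemma}

\begin{proof}
Let $[z]$ denote $z$ truncated to $[-\Gamma^9,\Gamma^9]$ and rounded up to a multiple of $\Gamma^{-3}$. Put $W=|\bgamma|$ and $T=\lceil\Gamma^{22}\rceil$.

{\it Step 1: counting.} Fix at most $T$ input points, and let the parameters in $\bgamma$ range over $\mathbb R^W$. At most $W$ units outside the input layer can be nonzero. Once the activation signs in the earlier layers are fixed at all the points, the preactivations in the next layer are at most $TW$ polynomials of degree at most $H$ in the parameters. By Fact F.2, each hidden layer multiplies the number of sign patterns by at most $2(2eTH)^W$. Given all these signs, the values $[f_j]$ at the points are determined by the signs of at most $3\Gamma^{12}TW$ further polynomials. Hence there are at most $\exp(CHW\log\Gamma)$ possible tables of values.

{\it Step 2: case (E).} Apply Step 1 to the design points. For each table, let $v_j$ be the least squares coefficient of $[f_j]-\sum_{l\notin I}a_{jl}e_l$ on $\Phi_j$. Let $V_{\bgamma}$ consist of the resulting arrays. We have $|[f_j]-g_j|\le|f_j-g_j|+\Gamma^{-3}$, and projection does not increase norms. Therefore
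\[
(1-N^{-1/4})\,|a-v|^2\le s(\varpi+\Gamma^{-3})^2.
\]

{\it Step 3: case (P).} Associate with $f$ the readout $h=([f_j])_{j\le s}$ and the array
\[
v(h)=\big(E\,h_j(\bx)e_l(x_j)\big)_{j\le s,\,l\in I}.
\]
If $\|f-g\|\le\varpi$, Bessel's inequality gives $|a-v(h)|\le\sqrt s(\varpi+1/N)$. Let $V_{\bgamma}$ be a maximal $(\sqrt s/N)$-separated subset of all the arrays $v(h)$ obtainable with structure $\bgamma$. Since $1/N=o(\varpi)$, it has the required approximation property.

Choose one readout for each element of $V_{\bgamma}$, and estimate $v(h)$ by an average over $T$ independent input points. The mean squared error is $O(s|I|\Gamma^{18}/T)=o(s/N^2)$. Hence there is a choice of points for which at least half of the estimates have error less than $\sqrt s/(2N)$. The corresponding readouts have different tables of values. By Step 1, $\#V_{\bgamma}\le2\exp(CHW\log\Gamma)$.

{\it Step 4: case (S).} The functions $e_l(x_j)$ are jointly orthonormal. Thus the array $v^0=(\sqrt s\,Ef(\bx)e_l(x_j))_{j,l}$ satisfies $|a-v^0|\le\sqrt s\varpi$. We represent it as
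\begin{equation}\label{readout}
v^0_{jl}=E\,D_j\phi_l(x_j),\qquad\|\phi_l\|_\infty\le\sqrt2,\qquad\sum_jED_j^2\le s\Gamma^2.
\end{equation}
Under T.1, take $D_j=\sqrt s\,\partial_jf$ and $\phi_l(x)=-\sqrt2\sin(\pi lx)/(\pi l)$, and integrate by parts. Here $\partial_jf$ is computed by the chain rule with ReLU derivative $1\{z>0\}$, which gives the true derivative almost everywhere.

Under T.2, let $\bx'$ be an independent copy of $\bx$, and let $\bx^{[j]}$ be $\bx$ with $x_j$ replaced by $x_j'$. Take $D_j=\sqrt s\{f(\bx)-f(\bx^{[j]})\}$ and $\phi_l=e_l$. Units with more than $\Gamma$ input ancestors act linearly, so $f$ is a sum of functions of at most $\Gamma$ variables each. Its Hoeffding decomposition gives $\sum_jED_j^2\le2s\Gamma\Var f\le8s\Gamma\log^2s$. This proves \eqref{readout}.

At most $s/\Gamma^4$ indices have $ED_j^2>\Gamma^6$. Set $h_j=0$ for these indices. Their rows of $a$ have total squared norm at most $s\Gamma^{-4}\log^2s\le s/N^2$. For the others set $h_j=[D_j]$, so that $E|h_j-D_j|\le2\Gamma^{-3}$. The array $v(h)=(Eh_j\phi_l(x_j))_{j,l}$ then satisfies $|a-v(h)|\le\sqrt s(\varpi+2/N)$.

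The packing argument of Step 3 now applies to each of the two families of readouts, and it remains to count their tables. There are at most $2^s$ sets of discarded indices, and at most $W$ of the $D_j$ are nonzero. Under T.1, each $D_j$ is a polynomial of degree at most $H$ in the parameters once the activation signs are fixed, so Step 1 applies. Under T.2, first specify whether each unit with more than $\Gamma$ input ancestors acts as the identity or as zero. This gives at most $2^W$ choices. Every other unit has at most $\Gamma+1$ different preactivations at $\bx,\bx^{[1]},\ldots,\bx^{[s]}$, because only its ancestors affect it. Step 1 applies with $T(\Gamma+1)W$ polynomials in each hidden layer. Taking the union of the two packing sets proves the lemma.
\end{proof}

\begin{lemma}\label{one}
For every $\epsilon>0$ there are a choice of $b=b(\epsilon)$ and an event $\mathcal T$, determined by $g$, with $P(\mathcal T)\to1$, such that for every structure $\bgamma$,
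\[
P(\mathcal T,\ \bgamma\text{ fits }g\mid\mathcal R)\le\exp\{-(1-\epsilon)sR+CH|\bgamma|\log\Gamma\}.
\]
\end{lemma}

\begin{proof}
Let $\theta=(\pi R)^{-2}$. For $X\sim N(0,\sigma^2)$ and any real $v$,
\begin{equation}\label{tilt}
E\exp\Big\{\frac{X^2}{2(\sigma^2\vee\theta)}+\frac12\log^+\frac{\sigma^2}\theta-\frac{(X-v)^2}{2\theta}\Big\}\le1.
\end{equation}
Indeed, the expectation equals $1$ if $\sigma^2\ge\theta$, and equals $\exp\{-v^2(\theta-\sigma^2)/(2\theta^2)\}$ otherwise. Define
\[
J=\sum_{j\le s}\sum_{l\in I}\Big\{\frac{\zeta_{jl}^2}2\min\Big(1,\frac{R^2}{l^2}\Big)+\log^+\frac Rl\Big\}.
\]
By \eqref{tilt} and independence, $E[\exp\{J-|a-v|^2/(2\theta)\}\mid\mathcal R]\le1$ for every $\mathcal R$-measurable array $v$. Also $\Var J\le s|I|$, and
\[
\frac{EJ}{sR}\to\int_b^1\Big(\frac12+\log\frac1u\Big)du+\int_1^{1/b}\frac{du}{2u^2}.
\]
The right side tends to $2$ as $b\to0$. Choose $b$ so that it exceeds $2-\epsilon/2$, and let
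\[
\mathcal T=\{J\ge(2-\epsilon/2)sR,\ \max_j\|g_j\|_\infty\le\log s\}.
\]
Then $P(\mathcal T)\to1$. Since $s\varpi^2/(2\theta)=sR$, Markov's inequality gives
\[
P\{\mathcal T,\ |a-v|^2\le(1+o(1))s\varpi^2\mid\mathcal R\}\le\exp\{-(1-\epsilon/2-o(1))sR\}.
\]
Sum over $v\in V_{\bgamma}$, and use $s=o(sR)$.
\end{proof}

\subsection{The Information Carried by the Connections}

From now on, structures that differ by a permutation of the hidden units within layers are identified.

\begin{lemma}\label{count}
Let $W$ be an integer with $s\le W=o(sN)$.
\begin{itemize}
\item[(i)] Let $w_1+w_2\le W$. The number of structures that have a partition into modules of at most $\kappa$ units, with $w_1$ internal and $w_2$ crossing connections, is at most $\exp\{w_1\log\kappa+w_2\log(sN)+o(sR)\}$.
\item[(ii)] The number of structures with at most $W$ connections that contain a given structure with $w$ connections is at most $\exp\{(W-w)\log(sN)+o(sR)\}$.
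\end{itemize}
\end{lemma}

\begin{proof}
There are at most $2W+2s\le4W$ units. For (i), list them in $4W$ positions so that each module is consecutive. The positions of the inputs and outputs, and the layers of the remaining positions, can be chosen in at most $(4W)^{2s}H^{4W}=e^{o(sR)}$ ways. There are at most $4W\kappa$ candidates for an internal connection, including biases, and at most $16W^2$ for a crossing one. Since $\binom pq\le(p/W)^qe^W$, the connections can be chosen in at most $(4\kappa)^{w_1}(16W)^{w_2}e^{2W}$ ways. This proves (i).

For (ii), fix the positions of the inputs, the outputs and the units of the given structure. There are at most $H^{4W}$ choices of layers, and at most $\sum_{i\le W-w}(16W^2)^i/i!\le(16W)^{W-w}e^W$ choices of further connections.
\end{proof}

\begin{lemma}\label{budget}
Fix $\epsilon>0$, $Q>0$ and $\alpha\in[0,1]$, and let $\delta$ be small enough in terms of $\epsilon,Q,H$. W.h.p., every structure with at most $Qr_0$ connections that fits $g$ satisfies
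\[
\alpha w_1+w_2\ge(1-\epsilon)r_0
\]
for every partition into modules of at most $s^\alpha$ units. Here $w_1$ and $w_2$ count the internal and the crossing connections.
\end{lemma}

\begin{proof}
Recall that $r_0\log s=sR$. By Lemma \ref{count}(i), summed over $(w_1,w_2)$, at most $\exp\{(1-\epsilon+Q\delta+o(1))sR\}$ structures have a partition violating the inequality. Apply Lemma \ref{one} with $\epsilon/2$. The probability that $\mathcal T$ holds and one of these structures fits $g$ is at most
\[
\exp\{(-\epsilon/2+Q\delta+CHQ\sqrt\delta+o(1))sR\},
\]
which tends to zero for small $\delta$.
\end{proof}

\subsection{Proofs of Theorems \ref{size} and \ref{modules}}

\begin{proof}
Let $\epsilon=\eta^2/4$. Lemma \ref{upper}, with a sufficiently small parameter and $H$ large, gives $|\bgamma^*|\le(1+\epsilon)r_0$ w.h.p. Apply Lemma \ref{budget} with $Q=2$ and $\alpha=1-\eta$. For every admissible partition,
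\[
(1-\epsilon)r_0\le\alpha w_1+w_2=|\bgamma^*|-\eta w_1.
\]
The partition into single units is admissible, so $|\bgamma^*|\ge(1-\epsilon)r_0$. This proves Theorem \ref{size}(i). The same inequality gives $w_1\le2\epsilon r_0/\eta\le\eta|\bgamma^*|$, which is Theorem \ref{modules}.

For Theorem \ref{size}(ii), put $W=\lfloor csN/(H\log N)\rfloor$. The statement about a structure chosen independently of $g$ follows from Lemma \ref{one} with $\epsilon=1/2$, if $c$ is small. Now suppose that $s$ separate networks with at most $W$ connections in total have error at most $\varpi$. At most $s/N^2$ of them have more than $N^3$ connections. Deleting these adds at most $N^{-2}\log^2s$ to the squared error, w.h.p. The remaining structure has squared error at most $2\varpi^2$, modules of at most $3N^3$ units, and no crossing connections. By Lemma \ref{count}(i) and Lemma \ref{one} at this tolerance, such a structure exists with probability at most
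\[
o(1)+\exp\{-sR/4+(CH+4)W\log N+o(sR)\}.
\]
This tends to zero if $c$ is small.
\end{proof}

\section{Proofs on Structure Selection}

The next lemma allows a random target, so that it also applies to posterior draws. In case (E), the fixed design that defines the norm is separate from the dataset $D_n$ used by the estimator.

\begin{lemma}\label{common}
Fix $\eta\in(0,1/2)$ and let $\delta$ be small enough in terms of $\eta,H$. Let $n\le\delta N^2\log s$, or $n\le\delta sN^2\log s$ in case (S). Let $\bgamma^\dagger$ be a random structure that is conditionally independent of $(D_n,\hat\bgamma)$ given $g$. Then
\[
P\Big\{\bgamma^\dagger\text{ fits }g,\ \ |\bgamma^\dagger|\le\Big(1+\frac\eta{20}\Big)r_0,\ \ |\hat\bgamma|\le\frac{r_0}\delta,\ \ \ov(\hat\bgamma,\bgamma^\dagger)\ge\frac{\eta r_0}2\Big\}\to0.
\]
\end{lemma}

\begin{proof}
Take $b$ and $\mathcal T$ from Lemma \ref{one} with $\epsilon=\eta/20$. Let $P'$ and $E'$ denote probability and expectation given $\mathcal R$ and the inputs of $D_n$.

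{\it The data are a noisy copy.} Under $P'$, the vector of all responses is $\by=\mathbf M\zeta+\by_0+\xi$. Here $\zeta=(\zeta_{jl})_{j\le s,\,l\in I}$ and $\xi$ are independent standard normal vectors, while $\mathbf M$ and $\by_0$ are fixed. In model \eqref{model}, the rows of $\Phi_j$ have identity covariance and squared norm at most $2|I|$. By Fact F.3, w.h.p.,
\[
\|\mathbf M\|_{\rm op}^2\le\Lambda:=\frac{e^2n+8|I|\log s}{(\pi bR)^2}.
\]
In model \eqref{single}, apply the same fact to the rows $s^{-1/2}(e_l(x_j^{(i)}))_{j,l}$. The bound then holds with $n/s$ in place of $n$. In both cases $1+\Lambda\le C_\eta\delta\log s$, where $C_\eta$ depends only on $\eta$.

By the singular value decomposition, $(\zeta,\by)$ consists of independent Gaussian pairs with correlations at most $\rho=\sqrt{\Lambda/(1+\Lambda)}$, together with independent unpaired coordinates. We have
\[
\frac1{1+\rho}-\frac12\ge\frac{1-\rho}4\ge\frac1{8(1+\Lambda)}=:\nu.
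\]
For $[0,1]$-valued functions $\phi$ and $\psi$, Fact F.4 therefore gives
\begin{equation}\label{hyper}
E'\phi(\zeta)\psi(\by)\le(E'\phi\,E'\psi)^{1/(1+\rho)}\le(E'\phi)^{\nu}(E'\phi\,E'\psi)^{1/2}.
\end{equation}

{\it Every large part of the target is unlikely.} Put $W=\lfloor(1+\eta/20)r_0\rfloor$ and $w=\lceil\eta r_0/2\rceil$. For each structure $F$ with $w$ connections, define
\[
A_F=\mathcal T\cap\{\bgamma^\dagger\text{ fits }g,\ |\bgamma^\dagger|\le W,\ F\subset\bgamma^\dagger\},\qquad
B_F=\{|\hat\bgamma|\le r_0/\delta,\ F\subset\hat\bgamma\},
\]
where containment is up to relabeling. By Lemma \ref{count}(ii) and Lemma \ref{one},
\[
P'(A_F)\le\exp\{(-\eta/2+\eta/10+2\delta+2CH\sqrt\delta+o(1))sR\}\le e^{-\eta sR/4}.
\]
On the other hand, any one structure has few parts:
\[
\sum_FP'(A_F)\le2^W\le4^{r_0},\qquad\sum_FP'(B_F)\le\binom{\lfloor r_0/\delta\rfloor}w\le(e/\delta)^{r_0}.
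\]

{\it Conclusion.} On $\mathcal T$, the event in the lemma implies $A_F\cap B_F$ for some $F$. By conditional independence, $P'(A_F\cap B_F)=E'\phi(\zeta)\psi(\by)$ with $\phi=P'(A_F\mid\zeta)$ and $\psi=P'(B_F\mid\by)$. Inequality \eqref{hyper} and the Cauchy--Schwarz inequality give
\[
\sum_FP'(A_F\cap B_F)\le e^{-\nu\eta sR/4}(4e/\delta)^{r_0/2}
\le\exp\Big\{r_0\Big(-\frac{\eta}{32C_\eta\delta}+\frac12\log\frac{4e}\delta\Big)\Big\}.
\]
This tends to zero if $\delta$ is small. All the bounds are uniform over estimators and over good designs.
\end{proof}

\subsection{Proofs of Theorems \ref{select} and \ref{scalar}}

\begin{proof}
For $H$ large, Theorem \ref{size}(i) gives $r_0/2\le|\bgamma^*|\le(1+\eta/20)r_0$ w.h.p. Lemma \ref{common} in case (P), with $\bgamma^\dagger=\bgamma^*$, proves Theorem \ref{select}.

For Theorem \ref{scalar}, Section \ref{singleupper} provides a tame network of the required size. This bounds $|\bgamma^*|$ from above under either definition of the true DNN. On the event that the true DNN is tame, $\bgamma^*$ fits $g$ in the sense (S). On that event, the proofs of Theorems \ref{size}(i), \ref{modules} and \ref{select} apply with case (S) of Lemmas \ref{budget} and \ref{common}.
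\end{proof}

\section{Proofs on the Posterior}

\subsection{Proof of Theorem \ref{post}}

\begin{proof}
We follow the usual prior mass argument \citep{ghosal2000}, keeping track of the leading constants. For $f=\mu(\bbeta,\cdot)$, put
\[
U=\|f-g\|_n^2/\varpi^2,\qquad Z=|\bgamma|/r_0.
\]
The choice of $\varpi$ gives $sn\varpi^2/2=\tau sR$. The likelihood ratio of $f$ to $g$ is therefore
\[
\mathcal L=\exp\{\langle\xi,f-g\rangle-\tau sRU\},
\]
where the inner product is the sum over all $sn$ responses. Also,
\begin{equation}\label{sizeprior}
\Pi(|\bgamma|\ge w)\le(\lambda K)^w=s^{-\tau w}.
\end{equation}

Let $D=(2A+2)H$. Suppose that two parameter vectors are bounded by $s^{A+1}$ and differ by at most $\Delta$ in each coordinate. Induction over the layers shows that their outputs differ by at most $H\{(s^A+1)s^{A+1}\}^H\Delta\le s^D\Delta$. Let $\mathcal S$ be the set on which the parameters in $\bgamma$ are bounded by $s^{A+1}$ and the others by $s^{-D-1}$. Then $\Pi(\mathcal S^c)\le2Ke^{-s^2/2}$. On $\mathcal S$, setting the parameters outside $\bgamma$ to zero changes the outputs by at most $1/s$. Below, $C_1$ and $C_2$ depend only on $A$ and $H$.

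{\it The denominator.} Fix $\epsilon\in(0,1/4]$. For $H$ large, Lemma \ref{upper} provides a network $f^\circ$, depending only on $g$, with error at most $\varpi$ and at most $(1+\epsilon)r_0$ connections. Its pointwise error is at most $3\log s$, so Chebyshev's inequality gives $\|f^\circ-g\|_n^2\le(1+o(1))\varpi^2$ w.h.p.

Consider the set on which $\bgamma$ is the structure of $f^\circ$ and every parameter is within $s^{-D-1}$ of its value in $f^\circ$. Since $N^4\le\sigma_1\le s^A$, its prior mass is at least $\exp\{-(\tau+C_1)(1+\epsilon)sR\}$. On this set $U\le1+o(1)$. The prior average of $\langle\xi,f-g\rangle$ over the set is a centered normal variable with variance $O(sR)$. By Jensen's inequality, w.h.p.,
\begin{equation}\label{denom}
\int\mathcal L\,d\Pi\ge\exp[-sR\{\tau+(\tau+C_1)(1+\epsilon)+o(1)\}].
\end{equation}
The expectation of $\mathcal L$ over the errors is one. Hence \eqref{sizeprior}, \eqref{denom} and Markov's inequality show that the posterior concentrates on $\mathcal S\cap\{Z\le C\}$ for some $C=C(A,H,\tau)$.

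{\it The numerator.} On $\mathcal S\cap\{|\bgamma|=w\}$, prune the network and round its parameters toward zero to multiples of $s^{-D-1}$. This gives one of at most $s^{(C_2-1)w}$ networks $f'$, uniformly within $1/s$ of $f$. By a Gaussian union bound, w.h.p., for all $w$ and all such $f'$,
\[
\langle\xi,f'-g\rangle\le\sqrt{sn}\,\|f'-g\|_n\sqrt{2C_2(w+1)\log s}.
\]
Also $|\langle\xi,f-f'\rangle|\le2n=o(sR)$ w.h.p. Thus, uniformly on $\mathcal S\cap\{Z\le C\}$,
\begin{equation}\label{num}
\log\mathcal L\le sR\Big\{-\tau U+2\sqrt{\tau C_2U(Z+o(1))}+o(1)\Big\}.
\end{equation}

{\it Part (i).} The square root term in \eqref{num} is at most $\tau U/2+2C_2Z+o(1)$. Comparison with \eqref{denom} gives $U\le C$ w.h.p., after enlarging $C\ge1$. Since $n\asymp N^2$, Theorem \ref{select} gives the overlap bound once $1/\delta\ge C$.

The design is good w.h.p., and the pruned network fits $g$ in the sense (E) with squared tolerance $2C\varpi^2$. Apply Lemma \ref{budget} at this tolerance, with error parameter $1/2$ and $\alpha=1/(8C^2)$. It gives $\alpha w_1+w_2\ge r_0/(4C)$. Since $w_1\le Cr_0$, we obtain $w_2\ge r_0/(8C)\ge|\bgamma|/(8C^2)$.

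{\it Part (ii).} The square root term in \eqref{num} is also at most $\sqrt{\tau C_2}(U+Z)+o(1)$. Sum over $w\le Cr_0$ using \eqref{sizeprior}. For $\tau>C_2$, the integral of $\mathcal L$ over $\mathcal S\cap\{Z\le C,\ U+Z>2+2\epsilon\}$ is at most
\[
\exp[-sR\{(\tau-\sqrt{\tau C_2})(2+2\epsilon)-o(1)\}].
\]
For large $\tau$ this is negligible compared with \eqref{denom}. Hence $U+Z\le2+2\epsilon$ w.h.p.

Now apply Lemma \ref{budget} in case (E), with $\alpha=1-\eta$, at each of the finitely many squared tolerances $i\epsilon\varpi^2$, $1\le i\le4/\epsilon$. The pruned network meets one of these with $i\epsilon\le U':=U+2\epsilon$. For any admissible partition, put $Z'=Z-\eta w_1/r_0$. We obtain
\[
U'Z'\ge1-\epsilon,\qquad U'+Z\le2+4\epsilon,\qquad Z'\le Z.
\]
The first inequality implies $U'+Z'\ge2-2\epsilon$, and so $\eta w_1/r_0\le6\epsilon$. Moreover,
\[
(U'-Z)^2\le(2+4\epsilon)^2-4(1-\epsilon)=O(\epsilon).
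\]
Thus $U$ and $Z$ both equal $1+O(\sqrt\epsilon)$, with absolute constants. Taking $\epsilon$ small in terms of $\eta$ proves the statements on the error, the size and the modules.

Finally, condition on the design of the first dataset. For small $\epsilon$, w.h.p.\ $\bgamma$ fits $g$ in the sense (E) with squared tolerance $(1+\eta/50)\varpi^2$, and $r_0/2\le|\bgamma|\le(1+\eta/50)r_0$. By part (i), $|\bgamma'|\le Cr_0$ w.h.p. Since $(1+\eta/50)^2\le1+\eta/20$, Lemma \ref{common} applies at this tolerance with $\bgamma^\dagger=\bgamma$ and $\hat\bgamma=\bgamma'$. It gives $\ov(\bgamma,\bgamma')\le\eta r_0/2\le\eta|\bgamma|$ w.h.p.
\end{proof}

\section{Mathematical Facts}

\begin{enumerate}
\item[F.1] \citep{luschgy2004}. For standard Brownian motion $B$ on $[0,1]$, there are sets $\mathcal C_p\subset L^2[0,1]$ of at most $p$ elements such that, as $p\to\infty$,
\[
E\min_{\chi\in\mathcal C_p}\|B-\chi\|_2^2=\frac{2+o(1)}{\pi^2\log p}.
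\]
\item[F.2] (Warren's bound, as stated in \citealp{bartlett2019}). For $p\ge W$ polynomials $Q_1,\ldots,Q_p$ of degree at most $H$ on $\mathbb R^W$, the vector $(1\{Q_i>0\})_{i\le p}$ takes at most $2(2epH/W)^W$ values.
\item[F.3] \citep{tropp2012}. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, and let $ES$ be $\mu$ times the identity. For $0<u<1$ and $z\ge e^2\mu$,
\[
P\{\lambda_{\min}(S)\le(1-u)\mu\}\le de^{-u^2\mu/(2L)},\qquad P\{\lambda_{\max}(S)\ge z\}\le de^{-z/L}.
\]
\item[F.4] \citep{nelson1973}. Let $(X_i,Y_i)$ be finitely many independent jointly Gaussian pairs with correlations in $[0,\rho]$. For nonnegative measurable $\phi$ and $\psi$,
\[
E\phi(X)\psi(Y)\le\|\phi(X)\|_{1+\rho}\|\psi(Y)\|_{1+\rho}.
\]
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Bartlett et al.(2019)]{bartlett2019} Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\it J. Mach. Learn. Res.}, 20(63).
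\bibitem[Bogdanov and Mossel(2011)]{bogdanov2011} Bogdanov, A., and Mossel, E. (2011). On extracting common random bits from correlated sources. {\it IEEE Trans. Inform. Theory}, 57.
\bibitem[B\"olcskei et al.(2019)]{bolcskei2019} B\"olcskei, H., Grohs, P., Kutyniok, G., and Petersen, P. (2019). Optimal approximation with sparsely connected deep neural networks. {\it SIAM J. Math. Data Sci.}, 1.
\bibitem[Clune et al.(2013)]{clune2013} Clune, J., Mouret, J.-B., and Lipson, H. (2013). The evolutionary origins of modularity. {\it Proc. R. Soc. B}, 280.
\bibitem[Elhage et al.(2022)]{elhage2022} Elhage, N., et al. (2022). Toy models of superposition. arXiv:2209.10652.
\bibitem[Fefferman(1994)]{fefferman1994} Fefferman, C. (1994). Reconstructing a neural net from its output. {\it Rev. Mat. Iberoamericana}, 10.
\bibitem[G\'acs and K\"orner(1973)]{gacs1973} G\'acs, P., and K\"orner, J. (1973). Common information is far less than mutual information. {\it Problems Control Inform. Theory}, 2.
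\bibitem[Gao et al.(2025)]{gao2025} Gao, L., et al. (2025). Weight-sparse transformers have interpretable circuits. Preprint.
\bibitem[Ghosal et al.(2000)]{ghosal2000} Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.}, 28.
\bibitem[Kostina and Verd\'u(2012)]{kostina2012} Kostina, V., and Verd\'u, S. (2012). Fixed-length lossy compression in the finite blocklength regime. {\it IEEE Trans. Inform. Theory}, 58.
\bibitem[Kumar et al.(2024)]{kumar2024} Kumar, T., Luo, K., and Sellke, M. (2024). No free prune: Information-theoretic barriers to pruning at initialization. In {\it Proc. ICML}.
\bibitem[Liu et al.(2023)]{liu2023} Liu, Z., Gan, E., and Tegmark, M. (2023). Seeing is believing: Brain-inspired modular training for mechanistic interpretability. arXiv:2305.08746.
\bibitem[Lupanov(1958)]{lupanov1958} Lupanov, O. B. (1958). A method of circuit synthesis. {\it Izv. VUZ Radiofizika}, 1.
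\bibitem[Luschgy and Pag\`es(2004)]{luschgy2004} Luschgy, H., and Pag\`es, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. {\it Ann. Probab.}, 32.
\bibitem[Nelson(1973)]{nelson1973} Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.}, 12.
\bibitem[Ou and B\"olcskei(2024)]{ou2024} Ou, W., and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
\bibitem[Paul(1976)]{paul1976} Paul, W. J. (1976). Realizing Boolean functions on disjoint sets of variables. {\it Theoret. Comput. Sci.}, 2.
\bibitem[Pippenger(1977)]{pippenger1977} Pippenger, N. (1977). Information theory and the complexity of Boolean functions. {\it Math. Systems Theory}, 10.
\bibitem[Schmidt-Hieber(2020)]{schmidt2020} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\it Ann. Statist.}, 48.
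\bibitem[Shannon(1949)]{shannon1949} Shannon, C. E. (1949). The synthesis of two-terminal switching circuits. {\it Bell Syst. Tech. J.}, 28.
\bibitem[Shi et al.(2026)]{shi2026} Shi, B., Ouyang, Q., and Qian, L. (2026). Sparsity-driven emergence of functional modularity in multitask neural networks. arXiv:2610.32153.
\bibitem[Sun et al.(2022)]{sun2022} Sun, Y., Song, Q., and Liang, F. (2022). Consistent sparse deep learning: Theory and computation. {\it J. Amer. Statist. Assoc.}, 117. arXiv:2102.13229.
\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.}, 12.
\bibitem[Uhlig(1974)]{uhlig1974} Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. {\it Math. Notes}, 15.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{vlacic2021} Vla\v{c}i\'c, V., and B\"olcskei, H. (2021). Affine symmetries and neural network identifiability. {\it Adv. Math.}, 376.
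\bibitem[Yarotsky(2017)]{yarotsky2017} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. {\it Neural Networks}, 94.
\bibitem[Zhang(2026)]{zhang2026} Zhang, S. (2026). Sparse but not simpler: Pruning makes a vision transformer's weights more modular, but not its computation. arXiv:2603.15919.
\bibitem[Zhu et al.(2026)]{zhu2026} Zhu, X., Li, Y., Ma, S., and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.
\end{thebibliography}

\end{document}
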